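# Minimax estimation in tensor block models with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a block-constant tensor from noisy entries. Wang and Zeng bounded the error of least squares in this model under sub-Gaussian noise. We determine the minimax rate under polynomial, Weibull-type and sub-Gaussian tails, for all dimensions and all cluster numbers of at least two. Ordinary least squares attains every one of these rates, with no logarithmic loss. For an order-$K$ tensor with side $d$, $R$ clusters per mode and $q>2$ noise moments, the optimal squared error has order $R^K+dR^{2/q}+R^{1-2/q}d^{2K/q}$. When no cluster is much smaller than average, $2K/(K-1)$ moments already give least squares the sub-Gaussian rate $R^K+d\log R$ for every $R$. This moment threshold is sharp.

## 1 Introduction

A common way to summarize a multiway array is to group the indices of every mode and replace each resulting block by its average. Gene expression across tissues and traffic in multilayer networks are typical inputs. Such data often contain a few very large values. This is a particular difficulty for clustering, because an extreme value can be mistaken for a small block, and the search over partitions has exponentially many opportunities to fit it.

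Wang and Zeng [1] analyzed this procedure for a $d_1\times\cdots\times d_K$ tensor with $R_k$ clusters in mode $k$. Their main theorem states that, under $\sigma$-sub-Gaussian noise, the squared Frobenius error of least squares is with high probability at most a constant times
$$
\sigma^2\Big(\prod_kR_k+\sum_kd_k\log R_k\Big).\tag{1}
$$
The proof takes a union bound over partitions, which requires light tails.

This paper strengthens that theorem in three ways. We give an upper bound that covers every polynomial tail of index above two and implies (1) in the sub-Gaussian case. We prove a matching lower bound for all estimators and all tensor shapes. Finally, for non-degenerate clusters, we find the exact number of moments under which least squares retains the rate (1).

**Related work.** For matrices, Gao et al. [2] proved (1), together with a lower bound when $\log R_1\asymp\log R_2$. Belitser and Nurushev [3] observed that the matrix rate can be smaller for very unequal cluster numbers. We use their device of leaving one mode unclustered. Han et al. [4] established exact clustering of tensors under sub-Gaussian noise and a separation condition. Zhou and Zhu [5] improved (1) for sparse Bernoulli tensors with fixed cluster numbers.

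Least squares with heavy-tailed errors has been studied in nonparametric regression under entropy conditions [6, 7]. Closer to our problem are bounds on the injective norm of a heavy-tailed tensor [8, 9]. In particular, Lin and Lu [10] showed that, for centered i.i.d. entries, its expectation is comparable to that of the largest fiber norm. Such a bound controls the error in the block model at the cost of a factor $R^{K-1}$. This gives the correct order for bounded $R$, but not when $R$ grows. Our results determine the dependence on the cluster numbers.

Our main tool splits a sparse random set into a well-spread part and parts of bounded degree. It is in the spirit of the Kahn–Szemerédi argument [11] and, especially, the graph decomposition of Le, Levina and Vershynin [12]. Our splitting depends on the candidate partition. It comes from Hall's theorem, as in classical results on graph orientations [13]. We also use random cluster representatives, which are familiar from $k$-means [14]. The lower bound combines single-spike priors [15] with noise that has rare large atoms, as in [16].

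## 2 Preliminaries

Let $K\ge2$ and $\mathcal I=[d_1]\times\cdots\times[d_K]$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of tensors and $\|\cdot\|$ for the Frobenius norm. A mode-$k$ *slice* fixes the $k$th coordinate. A mode-$k$ *fiber* fixes all other coordinates. A *box* is a product subset of $\mathcal I$.

We assume $2\le R_k\le d_k$ and order the modes so that $R_1\le\cdots\le R_K$. Put
$$
N=\prod_kd_k,\qquad R_*=\prod_kR_k,\qquad Q_k=\frac{R_*}{R_k},\qquad N_k=\prod_{j<k}R_j\prod_{j\ge k}d_j .
$$

A *labeling* $z=(z_1,\dots,z_K)$ consists of maps $z_k:[d_k]\to[R_k]$. The level sets of $z_k$ are clusters, and products of nonempty clusters are blocks. The orthogonal projection $P_z$ averages a tensor over each block. For a core $\mathcal C\in\mathbb R^{R_1\times\cdots\times R_K}$, let $\mathcal C_z$ be the tensor with entries $c_{z_1(i_1),\dots,z_K(i_K)}$.

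## 3 Tensor block model with heavy tails

We observe
$$
\mathcal Y=\Theta_{\rm true}+\mathcal E,\qquad \Theta_{\rm true}\in\mathcal P=\{\mathcal C_z:\ \mathcal C\text{ a core},\ z\text{ a labeling}\}.
$$
Equivalently, $\mathcal P$ consists of the tensors with at most $R_k$ distinct mode-$k$ slices for every $k$. This is the parameter space of [1]. We describe the noise by a *tail profile* $\phi$ from one of two families.

**Example 1 (Polynomial tails).** $\phi(n)=n^{1/q}$, with $2<q<\infty$.

**Example 2 (Weibull-type tails).** $\phi(n)=(\log en)^{1/\gamma}$, with $0<\gamma\le2$.

In both families, $\phi$ is increasing, $\phi(1)=1$, and $\phi(mn)\le\phi(m)\phi(n)$ for $m,n\ge1$.

**Assumption 1 (Noise).** The entries $\varepsilon_i$ of $\mathcal E$ are independent and centered, and
$$
\mathbb P\big(|\varepsilon_i|>\sigma\phi(n)\big)\le1/n\qquad\text{for all real }n\ge1 .
$$

The entries need not be symmetric or identically distributed. Example 1 covers all noise with $\mathbb E|\varepsilon_i|^q\le\sigma^q$, and also Student's law with $q$ degrees of freedom. Example 2 covers sub-exponential noise when $\gamma=1$. When $\gamma=2$, it is the sub-Gaussian condition of [1], up to an absolute factor in $\sigma$.

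Our estimator is the global least-squares fit of [1],
$$
\hat\Theta\in\operatorname*{arg\,min}_{\Theta\in\mathcal P}\|\mathcal Y-\Theta\|^2 .
$$
It uses neither $\sigma$ nor $\phi$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and $\phi$ unless stated otherwise.

## 4 Statistical convergence

We measure accuracy by $\mathrm{MSE}(\Theta_{\rm true},\hat\Theta)=\|\hat\Theta-\Theta_{\rm true}\|^2/N$. Define
$$
\Lambda_k=\max\big\{t\,\phi(n)^2:\ t,n\text{ positive integers},\ (n+1)^t\le R_k,\ tn\le Q_k\big\}\tag{2}
$$
and
$$
\Psi=R_*+\sum_kd_k\Lambda_k+\sum_kR_k\,\phi(N_k/R_k)^2 .\tag{3}
$$

**Theorem 1 (Convergence rate of MSE).** *Under Assumption 1, for every $\Theta_{\rm true}\in\mathcal P$,*
$$
\mathbb E\,\mathrm{MSE}(\Theta_{\rm true},\hat\Theta)\le C\sigma^2\Psi/N .
$$
*The following refinements also hold.*

1. *Let $x>0$. If $\gamma=2$, then $\mathrm{MSE}\le C\sigma^2(\Psi+x)/N$ with probability at least $1-e^{-x}$. If $\phi(n)=n^{1/q}$ and $\mathbb E|\varepsilon_i|^q\le\sigma^q$ for all $i$, this inequality has probability at least $1-e^{-x}-Nx^{-q/2}$.*
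2. *For an arbitrary mean tensor $\Theta_{\rm true}$, possibly outside $\mathcal P$,*
$$
\big(\mathbb E\|\hat\Theta-\Theta_{\rm true}\|^2\big)^{1/2}\le\min_{\Theta\in\mathcal P}\|\Theta-\Theta_{\rm true}\|+C\sigma\sqrt\Psi .
$$

**Theorem 2 (Minimax lower bound).** *For all dimensions and cluster numbers as above, there is a symmetric three-point law satisfying Assumption 1 such that, under i.i.d. noise from this law,*
$$
\inf_{\tilde\Theta}\ \sup_{\Theta_{\rm true}\in\mathcal P}\mathbb E\,\mathrm{MSE}(\Theta_{\rm true},\tilde\Theta)\ge c\,\sigma^2\Psi/N .
$$
*The infimum includes estimators that know the noise law. In Example 1, the law also satisfies $\mathbb E|\varepsilon_i|^q\le\sigma^q$.*

Thus no robust procedure improves on least squares by more than a constant factor in worst-case risk.

The rate (3) has three parts. The first counts the block means. The second is the cost of the labels. With $R_k$ labels, a slice can encode the positions of $t$ spikes, each among $n$ candidates, and noise can imitate such spikes up to height $\sigma\phi(n)$. The third comes from about $R_k$ extreme entries that are given singleton clusters of their own.

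We first compare with (1). Since $R_k^2\le R_*$ for $k<K$, and $R_KN_K=R_*d_K$, we have
$$
R_k(N_k/R_k)^{1/(2K)}\le\big(R_*\max_jd_j\big)^{1/2}\le R_*+\sum_jd_j .\tag{4}
$$
Hence, in Example 2, the third part of $\Psi$ is absorbed by the first two. For $\gamma=2$, the constraints in (2) give $t\log(en)\lesssim\min(\log R_k,Q_k)$, and this order is attained at $n=1$. The sub-Gaussian minimax rate is therefore
$$
\Psi\asymp R_*+\sum_kd_k\min(\log R_k,Q_k).\tag{5}
$$
Theorem 1 thus recovers (1), including its exponential confidence level. It improves the mode-$K$ term when $\log R_K\gg Q_K$.

Now let $d_k=d$ and $R_k=R$ for all $k$. The pair $(t,n)=(1,R-1)$ is then optimal in (2) up to a constant, so $\Lambda_k\asymp\phi(R)^2$. Table 1 lists the resulting rates.

| Result | Setting | Order of $\lVert\hat\Theta-\Theta_{\rm true}\rVert^2/\sigma^2$ |
|---|---|---|
| Upper bound of [1] | sub-Gaussian | $R^K+d\log R$ |
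| Upper bound deduced from [10] | i.i.d., $q$ moments | $R^{K-1}(d+d^{2K/q})$ |
| Theorems 1 and 2 (minimax) | Weibull-type | $R^K+d(\log R)^{2/\gamma}$ |
| Theorems 1 and 2 (minimax) | $q>2$ moments | $R^K+dR^{2/q}+R^{1-2/q}d^{2K/q}$ |
| Upper bound of Theorem 3 | $2K/(K-1)$ moments, non-degenerate clusters | $R^K+d\log R$ |

*Table 1: Error rates for equal dimensions and cluster numbers.*

For example, when $K=3$, $q=6$ and $R=d^{1/3}$, the injective norm gives $d^{5/3}$, whereas the true rate is $d^{11/9}$. For bounded $R$, the rate (1) is achievable exactly when $q\ge2K$. For slowly growing $R$, even sub-exponential noise makes (1) unattainable. For every $q>2$, the minimax MSE tends to zero exactly when $R=o(d)$. The proof of Theorem 2 also applies to $q=2$, where it shows that no estimator is uniformly consistent.

## 5 Extension to non-degenerate clusters

The constructions behind Theorem 2 use singleton clusters. We now exclude very small clusters, as Wang and Zeng do in their analysis of misclassification.

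Let $d_k=d$ and $R_k=R$, and fix $\kappa\in(0,1]$. Let $\mathcal P_\kappa$ consist of the tensors $\mathcal C_z$ for which every cluster of $z$ has at least $\kappa d/R$ members. Write $\hat\Theta_\kappa$ for the least-squares fit over $\mathcal P_\kappa$.

**Theorem 3 (Sharp moment threshold).** *Suppose Assumption 1 holds with $\phi(n)=n^{1/q}$, and $\Theta_{\rm true}\in\mathcal P_\kappa$. Then*
$$
\mathbb E\|\hat\Theta_\kappa-\Theta_{\rm true}\|^2\le C_{K,q,\kappa}\,\sigma^2\Big\{R^K+d\log R+d\Big(\frac{R}{d^{1-2/q}}\Big)^{K-1}\Big\}.\tag{6}
$$
*The worst-case risk of $\hat\Theta_\kappa$ is $O\big(\sigma^2(R^K+d\log R)\big)$ uniformly in $2\le R\le d$ if and only if $q\ge2K/(K-1)$.*

So four moments replace the sub-Gaussian hypothesis for matrices, and three suffice for tensors of order three or more. If $R\le d^{1-2/q}$, any $q>2$ suffices.

## 6 Conclusion

We have found the minimax rate of the tensor block model for tails ranging from sub-Gaussian to just above finite variance. Least squares attains this rate without being tuned to the noise. As in [1], the guarantees concern the global minimizer, and we make no claim about computing it efficiently. The necessity statement in Theorem 3 is specific to least squares. We have not determined whether another estimator needs fewer moments on $\mathcal P_\kappa$.

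## Appendix A: Proofs

### A.1 Notations

By scaling, we take $\sigma=1$. We use the convention $0/0=0$.

Fix $\alpha\in(0,1/(2K)]$. In Example 1, require also that $\alpha<\min(2/q,\,1-2/q)$. For $p\in(0,1]$ and real $n\ge1$, define
$$
\omega(x)=\min(x,x^\alpha),\qquad \Sigma(p)=\sum_kR_k\,\omega\Big(\frac{pN_k}{R_k}\Big),\qquad h_n(p)=\min\Big\{pn,\frac{\log en}{\log(e/p)}\Big\}.
$$
Since $p\log(e/p)$ increases on $(0,1]$, the minimum defining $h_n$ equals its first term for $p\le1/n$ and its second term otherwise. Since $N_1=N$, we have $\Sigma(p)\ge\min(1,pN)$.

For $p\le p_0:=e^{-1/\alpha}$, put
$$
\pi=p^{1-\alpha},\qquad \mu=\alpha\log(1/p)\ge1,\qquad b=\lceil1/\alpha\rceil+1,\qquad D_k=\Big\lceil\frac{2\log(R_k/p)}{\mu}\Big\rceil .
$$

Let $\Omega\subset\mathcal I$ contain each index independently with probability $p$. Let $\xi$ have independent uniform signs on $\Omega$ and zeros elsewhere. For $F\subset\Omega$, the tensor $\xi_F$ agrees with $\xi$ on $F$ and vanishes off $F$.

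### A.2 Auxiliary results

We first separate the error in the block means from the error in the labels.

Let $J=\{k:R_k<d_k\}$. A mode outside $J$ imposes no constraint on $\mathcal P$. It therefore suffices to use the set $\mathcal L$ of labelings that are the identity in those modes. Put
$$
H=\log|\mathcal L|=\sum_{k\in J}d_k\log R_k .
$$
Fix $\Theta_0=\mathcal C_{z^0}$ with $z^0\in\mathcal L$, and define the seminorms
$$
Z(\mathcal A)=\sup_{\Theta\in\mathcal P}\frac{|\langle\mathcal A,\Theta-\Theta_0\rangle|}{\|\Theta-\Theta_0\|},\qquad
Z_1(\mathcal A)=\max_{z\in\mathcal L}\|P_z\mathcal A\|,\qquad
Z_2(\mathcal A)=\max_{w\in\mathcal L}\frac{|\langle\mathcal A,\mathcal C_w-\Theta_0\rangle|}{\|\mathcal C_w-\Theta_0\|}.
$$
The core in $Z_2$ is the fixed core of $\Theta_0$.

**Lemma 1.** *For any mean tensor, $\|\hat\Theta-\Theta_{\rm true}\|\le\|\Theta_0-\Theta_{\rm true}\|+2Z(\mathcal E)$. Moreover, $Z\le Z_1+2Z_2$.*

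*Proof.* Let $u=\|\hat\Theta-\Theta_{\rm true}\|$ and $v=\|\Theta_0-\Theta_{\rm true}\|$. Optimality of $\hat\Theta$ gives
$$
u^2-v^2\le2\langle\mathcal E,\hat\Theta-\Theta_0\rangle\le2Z(\mathcal E)(u+v),
$$
which proves the first claim.

Let $\Theta\in\mathcal P$ have labeling $z\in\mathcal L$. Independently choose a uniform representative of each nonempty cluster. Let $\rho_k$ send each mode-$k$ index to the representative of its cluster, and set $w_k=z_k^0\circ\rho_k$. Then $w\in\mathcal L$ and
$$
(\Theta-\mathcal C_w)_i=(\Theta-\Theta_0)_{\rho(i)} .
$$
Since $\rho(i)$ is uniform on the block of $i$, we have $\mathbb E\|\Theta-\mathcal C_w\|^2=\|\Theta-\Theta_0\|^2$.

Choose representatives for which $\|\Theta-\mathcal C_w\|\le\|\Theta-\Theta_0\|$. The tensor $\Theta-\mathcal C_w$ lies in the range of $P_z$, and $\|\mathcal C_w-\Theta_0\|\le2\|\Theta-\Theta_0\|$. Writing $\Theta-\Theta_0$ as the sum of these two tensors proves the second claim. ∎

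Next we reduce general noise to sparse signs. Let $p(s)=1$ for $s\le1$ and $p(s)=1/\phi^{-1}(s)$ for $s>1$, so that $\mathbb P(|\varepsilon_i|>s)\le p(s)$. For a nonnegative function $f$ of $p$, define
$$
\Phi(f)=\Big(\int_0^\infty\sqrt{f(p(s))}\,ds\Big)^2 .
$$
The functional $\Phi$ is monotone and homogeneous, and $\sqrt\Phi$ is subadditive.

**Lemma 2.** *For any seminorm $Z$, let $g(p)=\mathbb EZ(\xi)^2$. Then $g$ is nondecreasing, $g(1)\le g(p)/p^2$, and $\mathbb EZ(\mathcal E)^2\le4\Phi(g)$. Furthermore, for $n\ge1$:*

- *(a) $\Phi(p^{1-\alpha})\lesssim1$.*
- *(b) $\Phi(\omega(pn))\lesssim n^{2/q}$ in Example 1, and $\Phi(\omega(pn))\lesssim n^\alpha$ in Example 2.*
- *(c) $\Phi(h_n)\lesssim\phi(n)^2$ in Example 1, and in Example 2 when $\gamma<2$.*

*Proof.* By Jensen's inequality, deleting entries from a tensor of independent signs cannot increase $\mathbb EZ^2$. This gives monotonicity. Averaging over $\Omega$ with all signs fixed gives $g(p)\ge p^2g(1)$.

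Let $\eta_i$ be independent uniform signs. Symmetrization gives $\mathbb EZ(\mathcal E)^2\le4\,\mathbb EZ\big((\eta_i|\varepsilon_i|)_i\big)^2$. Write
$$
|\varepsilon_i|=\int_0^\infty\mathbf 1\{|\varepsilon_i|>s\}\,ds .
$$
The set $\{i:|\varepsilon_i|>s\}$ can be coupled inside a copy of $\Omega$ with density $p(s)$. Minkowski's integral inequality then yields $\mathbb EZ(\mathcal E)^2\le4\Phi(g)$.

In Example 1, $p(s)=\min(1,s^{-q})$. Part (a) holds because $q(1-\alpha)>2$. Part (b) follows by splitting the integral at $n^{1/q}$, because $q\alpha<2<q$. For $pn\ge1$, we have $h_n(p)\le1+\log(pn)$. Hence $h_n(p)\le\omega(pn)/\alpha$ for all $p$, and (c) follows from (b).

In Example 2, $p(s)=\min(1,e^{1-s^\gamma})$. Every positive power of $p(s)$ is integrable, which gives (a) and (b). For $\gamma<2$ and $s_0=\phi(n)\ge1$,
$$
\sqrt{\Phi(h_n)}\le\int_0^{s_0}(s_0/s)^{\gamma/2}ds+\int_{s_0}^\infty e^{(s_0^\gamma-s^\gamma)/2}ds\lesssim s_0 .\qquad∎
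$$

The next lemma is the main step. In it, $J$ may be any subset of $[K]$, and $z$ ranges over all labelings whose components outside $J$ are held fixed.

A *chain system* assigns to each $z$ a partition of $\mathcal I$ into at most $R_*$ totally ordered sets, called chains. We require the assignment to be deterministic and local: whether $i$ and $i'$ share a chain, and which of them comes first, depend only on $i$, $i'$ and the labels of their coordinates.

**Lemma 3 (Splitting a sparse set).** *Fix a chain system and $p\le p_0$. There is a random variable $X=X(\Omega)\ge0$ with*
$$
\mathbb EX\le2p\Big(R_*+\sum_{k\in J}d_k\Big)
$$
*such that, for every $z$, the set $\Omega$ splits into sets $G$, $F_0$ and $F_k$ $(k\in J)$ with the following properties.*

- *(a) $|F_0|\le X$.*
- *(b) $F_k$ has at most $D_k$ points in each mode-$k$ slice.*
- *(c) $|G\cap I|\le b+\pi|I|$ for every initial segment $I$ of every chain.*

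*The splitting depends only on $z$ and $\Omega$.*

*Proof.* **Step 1: a bound for all boxes.** Consider a box $A=\prod_kA_k$, possibly empty, with $A_k=[d_k]$ for $k\notin J$. For a chain $\Gamma$ of $z$, put
$$
\chi_\Gamma=\max_I\big(|\Omega\cap I|-\pi|I|-(b-1)\big)_+ ,
$$
where $I$ ranges over the initial segments of $\Gamma\cap A$. Let $\chi(A,z)=\sum_\Gamma\chi_\Gamma$.

A Bernoulli$(p)$ variable $\delta$ satisfies $\mathbb Ee^{\mu\delta}\le1+\pi\le e^{\mu\pi}$. Hence $\exp\{\mu(|\Omega\cap I|-\pi|I|)\}$ is a supermartingale as $I$ grows. Its maximal inequality gives, for $x\ge0$,
$$
\mathbb P(\chi_\Gamma>x)\le e^{-\mu(b-1+x)}\le pe^{-\mu x}.
$$
Therefore $\mathbb Ee^{\mu\chi_\Gamma/2}\le1+p$. The chains are disjoint, so $\mathbb Ee^{\mu\chi(A,z)/2}\le e^{pR_*}$.

Define
$$
X=\max_{A,z}\Big\{\chi(A,z)-\sum_{k\in J}D_k|A_k|\Big\}\ge0 .
$$
By locality, $\chi(A,z)$ depends on $z$ only through its restrictions to the sets $A_k$, $k\in J$. Summing over these sets and their labels gives
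$$
\mathbb Ee^{\mu X/2}\le e^{pR_*}\prod_{k\in J}\big(1+R_ke^{-\mu D_k/2}\big)^{d_k}\le\exp\Big\{pR_*+p\sum_{k\in J}d_k\Big\}.
$$
Jensen's inequality and $\mu\ge1$ give the bound on $\mathbb EX$.

**Step 2: a matching.** Fix $z$ and $\Omega$. Let $r(i)$ be the position of $i$ in its chain. Create three kinds of slots:

- $\lfloor X\rfloor$ slots that accept any point;
- for each $k\in J$ and $v\in[d_k]$, $D_k$ slots that accept points with $i_k=v$;
- for each chain $\Gamma$ and integer $j\ge1$, one slot that accepts $i\in\Gamma$ if $j\le b+\pi r(i)$.

We verify Hall's condition for a nonempty $F\subset\Omega$. For $k\in J$, let $A_k$ be the set of $k$th coordinates of points of $F$. For each chain $\Gamma$ meeting $F$, let $i_\Gamma$ be the last point of $F\cap\Gamma$. Let $I_\Gamma$ be the initial segment of $\Gamma\cap A$ ending at $i_\Gamma$. Since $|I_\Gamma|\le r(i_\Gamma)$,
$$
|F|\le\sum_\Gamma|\Omega\cap I_\Gamma|
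\le\chi(A,z)+\sum_\Gamma\big(b-1+\pi|I_\Gamma|\big)
\le X+\sum_{k\in J}D_k|A_k|+\sum_\Gamma\lfloor b+\pi r(i_\Gamma)\rfloor ,
$$
where the sums run over the chains meeting $F$. By integrality, we may replace $X$ by $\lfloor X\rfloor$. The right side is then the number of slots that accept some point of $F$.

By Hall's theorem, the points of $\Omega$ can be matched to distinct slots. Fix one such matching. Let $F_0$, $F_k$ and $G$ collect the points matched to the first, second and third kinds of slot. Properties (a) and (b) are immediate. Points of $G\cap I$ occupy slots of one chain with $j\le b+\pi|I|$, which gives (c). ∎

The parts $F_k$ are controlled by the following counts. Let $S_0$ be the largest number of points of $\Omega$ in a box with side lengths $R_1,\dots,R_K$. Call
$$
A_1\times\cdots\times A_{k-1}\times[d_k]\times\cdots\times[d_K],\qquad |A_j|=R_j,
$$
a *$k$-box*. It has $N_k$ entries. Let $S_k$ be the largest number of points of $\Omega$ on at most $R_k$ mode-$k$ fibers that lie in a common $k$-box.

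**Lemma 4.** *If $pN\ge1$, then $\mathbb ES_0\lesssim pR_*+\Sigma(p)$, and $\mathbb ES_k\lesssim pd_kR_k+\Sigma(p)$ for $k\in[K]$.*

*Proof.* Each count $S$ is the maximum of $|\Omega\cap U_{\ell+1}|$ over nested sets $U_1\supset\cdots\supset U_{\ell+1}$, where $U_j$ is a $j$-box for $j\le\ell$:

- For $S_0$, we take $\ell=K$, and $U_{\ell+1}$ is a box with sides $R_1,\dots,R_K$.
- For $S_k$, we take $\ell=k$, and $U_{\ell+1}$ is a union of $\min(R_k,N_k/d_k)$ mode-$k$ fibers.

Write $V_j=|U_j|$. Thus $V_{\ell+1}=R_*$ in the first case, and $V_{\ell+1}\le d_kR_k$ in the second. Given $U_j$, there are at most $(eV_j/V_{j+1})^{R_j}$ choices of $U_{j+1}$.

Let $m\ge L\{\Sigma(p)+pV_{\ell+1}\}$ be an integer, where $L\ge1$ is a constant to be chosen. Let $u$ be the first index $j\le\ell$ with $R_j\ge m$, or $u=\ell+1$ if there is none. If $S\ge m$, then some $U_u$ contains at least $m$ points of $\Omega$. Therefore
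$$
\mathbb P(S\ge m)\le\Big(\frac{epV_u}{m}\Big)^m\prod_{j<u}\Big(\frac{eV_j}{V_{j+1}}\Big)^{R_j}\le e^{(K+1)m}\prod_{j\le u}\Big(\frac{pV_j}{m}\Big)^{a_j}.
$$
Here $R_0=0$, $a_j=R_j-R_{j-1}$ for $j<u$, and $a_u=m-R_{u-1}$. These exponents are nonnegative and sum to $m$.

For $j<u$, let $x=pN_j/R_j$ and $y=m/R_j>1$. Then $\omega(x)\le y/L$, so $pV_j/m\le x\le y^{1/\alpha}/L$. Since $y^{R_j}\le e^m$, the $j$th factor is at most $L^{-a_j}e^{m/\alpha}$.

The last factor is at most $L^{-a_u}$. This is immediate if $u=\ell+1$. Otherwise $\omega(pN_u/R_u)\le1/L\le1$, so $pV_u=R_u\,\omega(pN_u/R_u)\le m/L$.

With $L=2e^{K+1+K/\alpha}$, we obtain $\mathbb P(S\ge m)\le2^{-m}$. Summing over $m$ and using $\Sigma(p)\ge1$ proves the lemma. ∎

**Lemma 5.** *Let $\Delta$ be a difference of two elements of $\mathcal P$. If $F\subset\Omega$ has at most $D$ points in each mode-$k$ slice, then*
$$
\langle\xi_F,\Delta\rangle^2\le D\min\{d_k,\,2^KS_k\}\,\|\Delta\|^2 .
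$$

*Proof.* The bound with $d_k$ follows from Cauchy–Schwarz and $|F|\le Dd_k$.

For the other bound, view the mode-$k$ slices as vectors indexed by the mode-$k$ fibers $f$. Let $\Pi$ be the orthogonal projection onto the span of the slices of $\Delta$. Its trace is at most $2R_k$. Let $x_v$, $v\in[d_k]$, be the slices of $\xi_F$, and put $n_f=|\Omega\cap f|$. Two applications of Cauchy–Schwarz give
$$
\langle\xi_F,\Delta\rangle^2\le\|\Delta\|^2\sum_v\|\Pi x_v\|^2\le\|\Delta\|^2D\sum_f\Pi_{ff}\,n_f .
$$

For $j<k$, let $W_j$ be the span of the mode-$j$ fibers of $\Delta$, so that $\dim W_j\le2R_j$. Let $\lambda_j$ be the diagonal of the projection onto $W_j$. Every mode-$k$ slice of $\Delta$ lies in $\bigotimes_{j<k}W_j\otimes\bigotimes_{j>k}\mathbb R^{d_j}$. Hence
$$
\Pi_{ff}\le\prod_{j<k}\lambda_j(f_j).
$$
The vector $\lambda_j/2$ has entries in $[0,1]$ with sum at most $R_j$. It is therefore dominated by a convex combination of indicators of $R_j$-element sets. With $t=S_k/R_k$, it follows that
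$$
\sum_f\Pi_{ff}\,n_f\le2R_kt+2^{k-1}\max_{k\text{-boxes }U}\ \sum_{f\subset U}(n_f-t)_+ .
$$
By the definition of $S_k$, a $k$-box contains fewer than $R_k$ fibers with $n_f>t$. The last sum is thus at most $S_k$. The total is at most $(2+2^{k-1})S_k\le2^KS_k$. ∎

**Lemma 6 (Sparse sign noise).** *For the seminorm $Z$ of Lemma 1 and all $p\in(0,1]$,*
$$
g(p)\lesssim pR_*+\Sigma(p)+\sum_{k:\,R_k<d_k}d_kf_k(p),\qquad f_k(p)=p^{1-\alpha}\log R_k+h_{R_k}(p).\tag{7}
$$

*Proof.* If $pN<1$, then $g(p)\le\mathbb E\|\xi\|^2=pN\le\Sigma(p)$. The right side of (7) is nondecreasing in $p$, and $g(1)\lesssim g(p_0)$ by Lemma 2. We may therefore assume $1/N\le p\le p_0$.

By Lemma 1, it suffices to bound $Z_1(\xi)$ and $Z_2(\xi)$. For each, we apply Lemma 3 with $J=\{k:R_k<d_k\}$ and a chain system specified below. We then use the triangle inequality on $\xi=\xi_G+\xi_{F_0}+\sum_k\xi_{F_k}$. Given $\Omega$, the splittings are fixed and the signs remain independent.

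**The parts $F_0$ and $F_k$.** By Cauchy–Schwarz and Lemma 5, their contribution to either squared seminorm is at most a constant times
$$
X+\sum_{k\in J}D_k\min(d_k,S_k),
$$
uniformly in the labeling. If $p\le1/R_k$, then $D_k\lesssim1$, and we use Lemma 4. If $p>1/R_k$, then $D_k\lesssim h_{R_k}(p)$. In both cases,
$$
\mathbb E\,D_k\min(d_k,S_k)\lesssim d_kh_{R_k}(p)+\Sigma(p).
$$
Since $h_{R_k}(p)\ge p$, the bound on $\mathbb EX$ is also within (7).

**The part $G$ in $Z_1$.** Take the blocks of $z$, ordered lexicographically, as chains. For a block $B$, let $n_B=|G\cap B|$ and $y_B=\sum_{i\in G\cap B}\xi_i$. Then
$$
\|P_z\xi_G\|^2=\sum_B\frac{y_B^2}{|B|},\qquad n_B\le b+\pi|B|,\qquad \sum_B\frac{n_B}{|B|}\le S_0 .\tag{8}
$$
For the last inequality, choose a uniform representative of each cluster. The sum is the expected number of points of $G$ in the box formed by these representatives.

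If $\pi|B|\le b$, then $y_B^2\le2bn_B$. These blocks contribute at most $2bS_0$ in total.

Let $W_z$ be the contribution of the remaining blocks, which satisfy $n_B\le2\pi|B|$. Given $\Omega$, the standard bound for a sum of signs is
$$
\mathbb Ee^{ty_B^2}\le(1-2tn_B)^{-1/2}\le e^{2tn_B}\qquad\text{for }0\le tn_B\le1/4 .
$$
Take $t=1/(8\pi|B|)$ and multiply over the blocks. This gives $\mathbb E[e^{W_z/(8\pi)}\mid\Omega]\le e^{S_0/(4\pi)}$. Summing over $z$ and applying Jensen's inequality,
$$
\mathbb E\big[\max_zW_z\mid\Omega\big]\le8\pi H+2S_0 .
$$
By Lemma 4, both contributions have expectation within (7).

**The part $G$ in $Z_2$.** We may assume $J\ne\emptyset$, since otherwise $Z_2=0$. For $\Delta=\mathcal C_w-\Theta_0$, use a single chain that lists $\mathcal I$ in decreasing order of $|\Delta_i|$, with ties broken lexicographically. This system is local because the core is fixed.

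Remove the first $b$ points of $G$, or all of $G$ if it has fewer, and call the remainder $G'$. The removed points contribute at most $b\lesssim\Sigma(p)$. Every initial segment satisfies $|G'\cap I|\le\pi|I|$, so
$$
\sum_{i\in G'}\Delta_i^2=\int_0^\infty\big|G'\cap\{i:\Delta_i^2>t\}\big|\,dt\le\pi\|\Delta\|^2 .
$$
Given $\Omega$, the variable $\langle\xi_{G'},\Delta\rangle/\|\Delta\|$ is thus sub-Gaussian with variance proxy $\pi$. The expected maximum of its square over $w\in\mathcal L$ is at most $4\pi(H+1)\lesssim\pi H$. This proves (7). ∎

### A.3 Proof of Theorem 1

Take $\Theta_0$ to be a point of $\mathcal P$ nearest to $\Theta_{\rm true}$. By Lemma 1, the risk bound and part 2 follow once we show $\mathbb EZ(\mathcal E)^2\lesssim\Psi$.

**Polynomial tails, and Weibull-type tails with $\gamma<2$.** By Lemma 2, it suffices to apply $\Phi$ to each term of (7). Parts (a) and (b) of that lemma, together with (4) in Example 2, give
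$$
\Phi(pR_*+\Sigma)\lesssim\Psi .
$$
If $R_k\le Q_k$, the pairs $(\lfloor\log_2R_k\rfloor,1)$ and $(1,R_k-1)$ are feasible in (2). Hence
$$
\Phi(f_k)\lesssim\log R_k+\phi(R_k)^2\lesssim\Lambda_k .
$$
This covers every $k<K$. It remains to treat mode $K$ when $R_K>Q_K$.

Replacing $R_K$ by $d_K$ enlarges $\mathcal P$, and so can only increase $Z$. In (7), this replacement removes $f_K$. It changes $pR_*$ and the last term of $\Sigma$ into quantities at most $pd_KQ_K$, and leaves the other terms unchanged. We also have $f_K(p)\lesssim\log(eR_K)/\log(e/p)$. Using the better of the two bounds at each $p$, we may replace $f_K$ in (7) by
$$
\tilde f(p)=\min\Big\{pQ_K,\ \frac{\log eR_K}{\log(e/p)}\Big\}.
$$

Let $n$ be the smallest real number in $[1,Q_K]$ such that $t=Q_K/n$ satisfies $t\log(en)\le\log(eR_K)$. It exists because $n=Q_K$ qualifies. Either $n=1$ or equality holds. In both cases $\tilde f\le t\,h_n$, so $\Phi(\tilde f)\lesssim t\phi(n)^2$.

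If $t\ge4$, then $(n+1)^t\le(2/e)^t\,eR_K\le R_K$, so $(\lfloor t\rfloor,\lfloor n\rfloor)$ is feasible in (2). If $t<4$, we use the feasible pair $(1,Q_K)$. Either way, $t\phi(n)^2\lesssim\Lambda_K$. This proves $\mathbb EZ(\mathcal E)^2\lesssim\Psi$.

**Sub-Gaussian tails.** Let $P$ be an orthogonal projection, and let $\mathcal G$ be an independent standard Gaussian tensor. For a small absolute constant $c$,
$$
\mathbb Ee^{c\|P\mathcal E\|^2}=\mathbb Ee^{\sqrt{2c}\,\langle\mathcal E,P\mathcal G\rangle}\le\mathbb Ee^{\|P\mathcal G\|^2/4}=2^{\operatorname{rank}(P)/2}.
$$
Apply this to the projections in $Z_1$ and to the rank-one projections in $Z_2$. A union bound gives $Z(\mathcal E)^2\lesssim R_*+H+x$ with probability at least $1-e^{-x}$. If $\log R_K>Q_K$, first replace $R_K$ by $d_K$. By (5), the resulting bound is $C(\Psi+x)$ in both cases. This proves the first statement of part 1, and integration in $x$ gives the risk bound.

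**Deviations under $q$ moments.** We use the Fuk–Nagaev inequality of Einmahl and Li [17]. For independent centered vectors $X_i$ in a separable Banach space with norm $|\cdot|$, and for $q>2$ and $t>0$, it states that
$$
\mathbb P\Big(\Big|\sum_iX_i\Big|\ge2\,\mathbb E\Big|\sum_iX_i\Big|+t\Big)\le e^{-t^2/(3v)}+C_qt^{-q}\sum_i\mathbb E|X_i|^q .
$$
Here $v$ is the supremum of $\sum_i\mathbb Ef(X_i)^2$ over the dual unit ball.

Apply it to $X_i=\varepsilon_ie_i$, where $e_i$ are the coordinate tensors, with the norm induced by $Z$ modulo its kernel. Since $Z\le\|\cdot\|$, we have $v\le1$ and $\sum_i\mathbb E|X_i|^q\le N$. Taking $t^2$ to be a large constant times $x$ completes part 1. ∎

### A.4 Proof of Theorem 2

**Lemma 7.** *Fix $m$ disjoint $n$-element subsets of $\mathcal I$, and let $a=\phi(n)$. Suppose $\mathcal P$ contains every $\{0,a\}$-valued tensor that vanishes outside these sets and has at most one nonzero entry in each. Let the noise entries equal $a$ and $-a$ with probability $1/(4n)$ each, and zero otherwise. Then every estimator has worst-case expected squared Frobenius error at least $ma^2/32$.*

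This law satisfies Assumption 1. In Example 1, it has $\mathbb E|\varepsilon_i|^q=1/2$.

*Proof.* Use independent priors on the $m$ sets. On each set, the signal is $0$ with probability $1/2$, and is $ae_j$ with probability $1/(2n)$ for each of the $n$ positions $j$.

Consider the observation $ae_j$ on one set. Since $(1-\frac1{2n})^n\ge\frac12$, its joint probability with the signal $0$ is at least $1/(16n)$. So is its joint probability with the signal $ae_j$. The data outside this set are independent of both the signal and the data on it. Every estimate $u$ satisfies $\|u\|^2+\|u-ae_j\|^2\ge a^2/2$. Summing over $j$ gives Bayes risk at least $a^2/32$ on each set. ∎

We now give one construction for each term of $\Psi$. Note that a mode with at most $R_j-1$ nonzero slices has at most $R_j$ distinct slices.

**Block means.** Use the singletons of $\prod_k[R_k-1]$. Then $n=1$ and $m\ge2^{-K}R_*$.

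**Labels in mode $k$.** Let $(t,n)$ attain the maximum in (2). The grid $\prod_{j\ne k}[R_j-1]$ has $M\ge2^{1-K}tn$ points. Put
$$
n'=\min(n,M),\qquad t'=\min(t,\lfloor M/n'\rfloor).
$$
Then $n'\ge2^{-K}n$ and $t'\ge2^{-K}t$. Choose $t'$ disjoint $n'$-element subsets of the grid, and copy them into every mode-$k$ slice. The resulting signals have at most $(n'+1)^{t'}\le R_k$ distinct mode-$k$ slices. In every other mode $j$, they have at most $R_j-1$ nonzero slices. Lemma 7 gives risk at least $d_kt'\phi(n')^2/32\gtrsim d_k\Lambda_k$.

**Extreme entries.** The box $\prod_{j<k}[R_j-1]\times\prod_{j\ge k}[d_j]$ has $M\ge\max(d_k,2^{1-K}N_k)$ entries. Choose in it $m=R_k-1$ disjoint sets of size $n=\lfloor M/m\rfloor\ge2^{-K}N_k/R_k$. Each signal has at most $R_j-1$ nonzero slices in every mode $j$. For $j<k$, this follows from its support. For $j\ge k$, it follows from $m\le R_j-1$. Lemma 7 gives risk at least a constant times $R_k\phi(N_k/R_k)^2$.

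Choosing the construction for the largest of the $2K+1$ terms of $\Psi$ proves the theorem. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $\kappa$. Put $s=\kappa d/R$, and call a labeling *large* if all its nonempty clusters have at least $s$ members. Write $\Theta_0=\Theta_{\rm true}=\mathcal C_{z^0}$ with $z^0$ large. Define $Z$ with $\mathcal P_\kappa$ in place of $\mathcal P$. As in Lemma 1, $\|\hat\Theta_\kappa-\Theta_0\|\le2Z(\mathcal E)$.

**Separating the modes.** For $U\subset[K]$, let $w^U$ use the labels of $w$ in the modes of $U$, and those of $z^0$ elsewhere. Define
$$
\Delta_T(w)=\sum_{U\subset T}(-1)^{|T\setminus U|}\,\mathcal C_{w^U},\qquad \nu(w)=\max_U\|\mathcal C_{w^U}-\Theta_0\| .
$$
Then $\mathcal C_w-\Theta_0=\sum_{T\ne\emptyset}\Delta_T(w)$, and each summand has norm at most $2^K\nu(w)$.

For $\Theta\in\mathcal P_\kappa$, construct $w$ from random representatives as in Lemma 1. The same calculation gives $\mathbb E\|\Theta-\mathcal C_{w^U}\|^2=\|\Theta-\Theta_0\|^2$ for every $U$. Summing over $U$, we find one $w$ with
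$$
\|\Theta-\mathcal C_w\|+\nu(w)\lesssim\|\Theta-\Theta_0\| .
$$
This $w$ is large, because its clusters are unions of clusters of $\Theta$. Consequently,
$$
Z(\xi)\lesssim\max_{z\text{ large}}\|P_z\xi\|+\sum_{T\ne\emptyset}\ \max_{w\text{ large}}\frac{|\langle\xi,\Delta_T(w)\rangle|}{\nu(w)} .\tag{9}
$$

**A replacement for Lemma 5.** Suppose each mode-$k$ slice of a tensor $\mathcal B$ is constant on the cells of a partition whose cells have at least $s^{K-1}$ entries. Then every squared entry is at most $s^{1-K}$ times the squared norm of its slice. If $F$ has at most $D$ points per mode-$k$ slice, Cauchy–Schwarz gives
$$
\langle\xi_F,\mathcal B\rangle^2\le D\,|F|\,s^{1-K}\|\mathcal B\|^2 .\tag{10}
$$
For large labelings, this applies to the range of $P_z$, and to $\mathcal C_{w^{U\cup\{k\}}}-\mathcal C_{w^U}$ when $k\notin U$. For $k\in T$, the tensor $\Delta_T(w)$ is a signed sum of $2^{|T|-1}$ such differences. Hence
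$$
\langle\xi_F,\Delta_T(w)\rangle^2\lesssim D\,|F|\,s^{1-K}\nu(w)^2\qquad(k\in T).\tag{11}
$$

**The upper bound.** Let $p\le p_0$, and let $D$ be the common value of the $D_k$. For the first term of (9), apply Lemma 3 with $J=[K]$ and the blocks as chains. For the term indexed by $T$, apply it with $J=T$ and one chain ordered by decreasing $|\Delta_T(w)_i|$. This is a local chain system, and it involves only the labels in the modes of $T$.

We bound the parts as in Lemma 6.

- The sets $F_0$ contribute at most a constant times $p(R^K+d)$ in expectation.
- In (8), we now use $\sum_Bn_B/|B|\le|\Omega|/s^K$. The sets $G$ for the projection and $G'$ for each $\Delta_T$ therefore contribute at most a constant times $pR^K+\pi d\log R$.
- We have $|F_k|\le\min(Dd,|\Omega|)$. By (10) and (11), these sets contribute at most a constant times $D^2s^{1-K}\min(d,pd^K)$.
- The set $G\setminus G'$ has at most $\min(b,|\Omega|)$ points. By (11) with any $k\in T$, it obeys the same bound as the sets $F_k$.

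Since $D\lesssim1+\log_+(pR)$ and $R\le d^{K-1}$, we have $D^2\min(1,pd^{K-1})\lesssim\omega(pd^{K-1})$. Thus
$$
g(p)\lesssim pR^K+p^{1-\alpha}d\log R+d\,s^{1-K}\omega(pd^{K-1}).
$$
This extends to $p>p_0$ as before, and Lemma 2 yields (6).

If $q\ge2K/(K-1)$, then $1-2/q\ge1/K$. By Young's inequality, the last term of (6) is then at most $d^{1/K}R^{K-1}\le d+R^K$.

**Necessity.** Let $d=R^K$, $p=d^{1-K}$, $\Theta_{\rm true}=0$ and $\mathcal E=p^{-1/q}\xi$. Then $\mathbb E|\varepsilon_i|^q=1$. Since the signal is zero, the least-squares fit maximizes $\|P_z\mathcal E\|$. Hence $\|\hat\Theta_\kappa\|\ge\|P_z\mathcal E\|$ for every $z$ whose clusters all have size $r=d/R$.

Scan the first $\lfloor d/2\rfloor$ mode-1 slices in turn. In each, select a point of $\Omega$ that shares no coordinate with the earlier selections, if there is one. At least $(d/2)^{K-1}$ positions are available at each step. Each step therefore succeeds with conditional probability at least $1-\exp(-2^{1-K})$, and the selected set $M$ satisfies $\mathbb E|M|\gtrsim d$.

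From $M$, form at least $|M|/r-2$ disjoint groups, each consisting of $r$ points of equal sign. In every mode, use the coordinates of each group as a cluster. Complete these to a partition into $R$ equal clusters by a fixed rule. The block spanned by a group contains no other point of $M$. Given $\Omega$ and the signs on $M$, the sum of $\xi$ over that block thus has mean $\pm r$. For large $R$, it follows that
$$
\mathbb E\|\hat\Theta_\kappa\|^2\ge p^{-2/q}\Big(\frac{\mathbb E|M|}{r}-2\Big)r^{2-K}\gtrsim d\Big(\frac{R}{d^{1-2/q}}\Big)^{K-1}.
$$
If $q<2K/(K-1)$, the right side equals $d^{1+\delta}$ for some $\delta>0$. In contrast, $R^K+d\log R=O(d\log d)$. ∎
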